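\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Di}{\mathcal{D}_{\mathrm{info}}}
\newcommand{\Xo}{\mathcal{X}_{\mathrm{obs}}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\bi}{b_{\mathrm{init}}}
\newcommand{\bfin}{b_{\mathrm{final}}}
\newcommand{\Reg}{\mathcal{R}}

\title{A Short Proof of Asymptotic Optimality for Sampling-based\\ Minimum Sensing Navigation in Gaussian Belief Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the asymptotic optimality of Information Geometric PRM* (IG-PRM*), the planner of Zinage, Pedram and Tanaka that trades travel distance against sensing effort in Gaussian belief space. We give a short, self-contained proof built on one union bound and one telescoping sum. It assumes that nearly optimal paths stay in the sampled region, as the original proof does, and that the robot can leave its initial belief state. Examples show that neither assumption can be dropped. In dimension $d$, the proof applies to every connection radius $r_n$ with $nr_n^{d(d+3)/2}\to\infty$, which includes the original radius with an arbitrary positive constant, and it bounds the failure probability by a stretched exponential. Finally, we treat the variant with lossless edges under the additional assumption that the nearly optimal paths can be chosen lossless.
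\end{abstract}

\section{Introduction}

A robot that is unsure of its position must decide both where to move and how much to sense. Minimum sensing navigation \citep{pedram2022} combines these decisions in one shortest path problem. A state consists of a mean and a covariance, the confidence ellipsoid must avoid the obstacles, and the cost is a weighted sum of the distance traveled and the information acquired. \citet{zinage2023} introduced the roadmap planner IG-PRM* for this problem. Their main result is its asymptotic optimality: the cost of the best roadmap path converges almost surely to the optimal cost.

The difficulty is that a roadmap path has many short edges, and a fluctuation of the sampled covariance may be charged as sensing on each of them. The original argument controls the fluctuations in total variation. It estimates volumes of sets of covariances by a Selberg integral, shows that every region in a covering of the optimal path contains a sample, shows that most regions in a second, smaller family do too, and then invokes a continuity theorem for the path cost.

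We avoid the fluctuations by choosing samples whose covariances, relative to those of a reference path, \emph{decrease in the semidefinite order}. The extra sensing cost then telescopes. The same choice makes the samples easy to find: when a region is empty, we shrink the covariance a little more and look again. Only half of these attempts need to succeed.

\section{Related work}

\subsection{Belief space motion planning}
The cost function and the notion of losslessness come from \citet{pedram2022}. Their Theorem~1 is the triangle inequality for this cost, of which we include a short proof. The analysis of \citet{zinage2023} is the closest work, and we know of no other proof for IG-PRM*. We take two ideas from it. One is to gain clearance by shrinking covariances. The other, from its lossless section, is to use semidefinite intervals at decreasing levels. There the level is prescribed for each waypoint, whereas here it is chosen according to the samples.

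\subsection{Paths through random points}
The covering argument at two scales goes back to \citet{karaman2011}. It was refined by \citet{janson2015}, who work with convergence in probability and allow fresh samples for each $n$. For Euclidean roadmaps, \citet{solovey2018} use percolation to obtain near-optimality with no logarithmic factor in the radius. \citet{davis2017} prove almost sure convergence of graph distances for Finsler-type costs. The greedy scan that we use is a known device for finding a pattern in a random zero-one matrix; see \citet[Section~1.1]{he2020}. Our choice of waypoints by last exit times is the usual loop-erasure construction. No result from these papers is needed below.

\subsection{Technical contributions}
\begin{enumerate}
\item We prove that IG-PRM* is asymptotically optimal whenever $nr_n^{d(d+3)/2}\to\infty$ (Theorem~\ref{thm:main}). We assume that nearly optimal paths lie in the sampled region and that the start is not blocked (Assumptions~\ref{as:region} and~\ref{as:start}). The proof needs no exact volume formula, no topology on paths and no second family of regions.
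\item We show that the statement fails if either assumption is omitted. The second one excludes only instances in which, almost surely, no sample can be reached from the start.
\item We obtain the same conclusion for a roadmap whose edges are lossless, except for those entering the goal, provided the nearly optimal paths can be chosen lossless (Theorem~\ref{thm:lossless}).
\end{enumerate}

\subsection{Outline of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem. Section~\ref{sec:alg} describes the algorithm and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:lossless} treats the lossless variant, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and convention}
Matrices are real, symmetric and of size $d\times d$, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_P=(v^\top P^{-1}v)^{1/2}$, and $[a;b]=\{a,\dots,b\}$. Volumes are Lebesgue volumes. The dimension of the belief space is
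\[
m=d+\frac{d(d+1)}2=\frac{d(d+3)}2 .
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian belief space}
A \emph{belief} is a pair $b=(x,P)$ with $x\in\mathbb R^d$ and $P\succ0$. Traveling a distance $\ell$ without sensing adds $\ell W$ to the covariance, where $W\succeq0$ is fixed. For $A,B\succ0$, put
\[
f(A)=\tfrac12\log\det A,\qquad
F(A,B)=\min\{f(A)-f(Q):\ 0\prec Q\preceq A,\ Q\preceq B\}\ge0 .
\]
Note that $F(A,B)=0$ if $A\preceq B$, that $F(A,B)=f(A)-f(B)$ if $B\preceq A$, and that $F(tA,tB)=F(A,B)$ for $t>0$. Given a weight $\alpha\ge0$, the information cost and the total cost of a transition from $b=(x,P)$ to $b'=(x',P')$ are
\[
\Di(b,b')=F(P+\|x'-x\|W,\,P'),\qquad \D(b,b')=\|x'-x\|+\alpha\Di(b,b').
\]

\begin{lemma}\label{lem:F}
(i) $\Di$, and hence $\D$, satisfies the triangle inequality.

(ii) If $A,B,A',B'\succ0$ satisfy $A'\preceq uA$ and $B'\succeq vB$ with $u\ge v>0$, then
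\[
F(A',B')\le F(A,B)+\frac d2\log\frac uv .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:F}.
\end{proof}

\subsection{Chains and paths}
A \emph{chain} $g$ is a finite sequence of beliefs. Its cost $c(g)$ is the sum of the costs of its transitions. A \emph{path} is a belief-valued map $\gamma(t)=(x(t),P(t))$, $t\in[0,1]$, of bounded variation and with continuous mean. The covariance may jump.

Fix a closed obstacle set $\Xo\subset\mathbb R^d$ and $\chi>0$. A belief $(x,P)$ is \emph{collision-free} if $\|y-x\|_P\ge\chi$ for all $y\in\Xo$. A path is collision-free if all its values are. A transition from $(x,P)$ to $(x',P')$ is collision-free if the beliefs
\begin{equation}\label{eq:move}
\bigl(x+\lambda(x'-x),\ P+\lambda\|x'-x\|W\bigr),\qquad 0\le\lambda\le1,
\end{equation}
are collision-free. This condition does not involve $P'$. A chain is collision-free if all its transitions are.

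\section{Problem Formulation}\label{sec:problem}

\subsection{Path length}
The cost $c(\gamma)$ of a path is the supremum of the costs of the chains $(\gamma(t_k))_k$ over all finite partitions $(t_k)$ of $[0,1]$. Repeating a partition point changes nothing, since $\D(b,b)=0$.

\subsection{Problem statement}
Let $\bi$ and $\bfin$ be collision-free beliefs. A path is \emph{feasible} if it is collision-free and goes from $\bi$ to $\bfin$. Let $c^\star$ be the infimum of the costs of feasible paths. We use a single goal belief because this is what IG-PRM* takes as input. If a target region is given, $\bfin$ should be the endpoint of an optimal path to that region.

The planner samples from
\[
\Omega=\Xf\times\{P\succ0:\ \rho d<\Tr P\le R\},
\]
where $\rho,R>0$ and $\Xf$, the interior of the obstacle-free workspace, has finite volume.

\begin{assumption}\label{as:region}
$c^\star<\infty$, and for every $\epsilon>0$ there is a feasible path with $c(\gamma)\le c^\star+\epsilon$ such that $x(t)\in\Xf$, $P(t)\succeq4\rho I$ and $\Tr P(t)\le R$ for all $t$.
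\end{assumption}

\begin{assumption}\label{as:start}
The closed set
\[
U=\{u\in\mathbb R^d:\ \|u\|\le\tfrac14,\ \text{the transition from $\bi$ to the mean $x_{\mathrm{init}}+u$ is collision-free}\}
\]
has positive volume.
\end{assumption}

An initial part of a collision-free transition is collision-free, so $\lambda U\subseteq U$ for $0\le\lambda\le1$.

\begin{remark}
\citet{zinage2023} state the covariance bounds of Assumption~\ref{as:region} for some feasible path, but their proof applies them to an optimal one. The weaker reading is insufficient (Example~\ref{ex:region}). Assumption~\ref{as:start} is not stated there. It holds whenever the closed initial ellipsoid is disjoint from $\Xo$. If it fails, the admissible displacements from $\bi$ lie in the null set $\bigcup_{i\in\mathbb N} iU$, so almost surely no edge leads from $\bi$ to any sample (see Example~\ref{ex:start}).
\end{remark}

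\subsection{Asymptotic optimality}
A planner is \emph{asymptotically optimal} if the cost that it returns from $n$ samples converges to $c^\star$ almost surely. One half of this requirement is deterministic.

\begin{lemma}\label{lem:lower}
Every collision-free chain $g$ from $\bi$ to $\bfin$ has $c(g)\ge c^\star$.
\end{lemma}
\begin{proof}
Follow \eqref{eq:move} for $0\le\lambda<1$ along each transition, and at $\lambda=1$ let the covariance jump to that of the next belief. This defines a feasible path. Take a partition that contains the times of all beliefs of $g$. Within a transition from $b$ to $b'$, the travel costs add up to $\|x'-x\|$, and all information costs vanish except the last, which equals $\Di(b,b')$. So this partition has cost $c(g)$. Any partition has a refinement of this kind, and refining cannot lower the cost by Lemma~\ref{lem:F}(i). Hence the path has cost $c(g)$.
\end{proof}

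\section{IG-PRM* Algorithm}\label{sec:alg}

Given $n$ and a radius $r_n$, the algorithm proceeds as follows.
\begin{enumerate}
\item Draw $n$ independent uniform samples from $\Omega$. Together with $\bi$ and $\bfin$, they are the vertices of a directed graph $G_n$.
\item Insert an edge of weight $\D(b,b')$ from $b$ to $b'$ if $\|x'-x\|\le r_n$ and the transition is collision-free.
\item Return a cheapest chain from $\bi$ to $\bfin$ in $G_n$. Its cost is $Y_n$, with $Y_n=\infty$ if there is none.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:region} and~\ref{as:start} hold and that $nr_n^m\to\infty$. Then $Y_n\ge c^\star$ for all $n$, and for every $\eta>0$ there is $\kappa>0$ such that
\[
\mathbb P(Y_n>c^\star+\eta)\le\exp(-\kappa n^{1/m})\qquad\text{for all large }n .
\]
In particular $Y_n\to c^\star$ almost surely, whether or not samples are reused from one $n$ to the next.
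\end{theorem}

For large $n$, the radius of \citet{zinage2023} is a specified constant times $(\log n/n)^{1/m}$. The theorem covers it for every positive value of that constant.

\begin{remark}
The original query routine also tries the nearest neighbors of $\bi$ and $\bfin$ as entry and exit points. Its output is a collision-free chain of cost at most $Y_n$, so by Lemma~\ref{lem:lower} its cost also tends to $c^\star$. The same holds after the original post-processing, which successively replaces each covariance by the minimizer $Q$ in $F$. This only shrinks covariances, it raises no cost by Lemma~\ref{lem:F}(ii) with $u=v=1$, and it ends at a belief from which $\bfin$ is reached at zero cost.
\end{remark}

\section{Asymptotic Optimality of IG-PRM*}\label{sec:proof}

\subsection{Outline of the proof}
We pick at most $N\asymp n^{1/m}$ separated waypoints on a nearly optimal path. At each waypoint we place $2N$ disjoint regions, whose covariances are smaller and smaller multiples of the reference covariance. A greedy scan finds one sample per waypoint, with decreasing multiples. We then check that these samples form a chain in $G_n$ and add up its cost.

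Throughout, fix $\epsilon\in(0,1/5]$ and a path $\gamma$ given by Assumption~\ref{as:region} for this $\epsilon$. For an integer $N\ge1$, to be chosen in Lemma~\ref{lem:scan}, put
\[
L=c^\star+1,\qquad s=\frac LN,\qquad q=e^{-\epsilon/N},\qquad w=\frac{\|W\|}{2\rho}.
\]
We will use that $e^{3\epsilon}\le\min\{2,1+6\epsilon\}$, and that $W\preceq wP$ whenever $P\succeq2\rho I$.

\subsection{Construction of the reference chain}
A \emph{guide} is a chain $g=(b_0,\dots,b_{K+1})$, $b_k=(x_k,P_k)$, with $1\le K\le N$, $b_0=b_1=\bi$ and $b_{K+1}=\bfin$, that has the following properties. Here $\ell_k=\|x_{k+1}-x_k\|$.
\begin{itemize}
\item[(G1)] Each $b_k$ is collision-free, $x_k\in x([0,1])$, $P_k\succeq2\rho I$ and $\Tr P_k\le R$.
\item[(G2)] $\ell_k=s$ for $1\le k<K$, $\ell_K\le s$, and $x_1,\dots,x_K$ are pairwise at distance at least $s$.
\end{itemize}
The transitions of a guide need not be collision-free.

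\begin{lemma}\label{lem:guide}
For every $N$ there is a guide $g$ with $c(g)\le c(\gamma)$.
\end{lemma}
\begin{proof}
Set $t_0=t_1=0$ and
\[
t_{k+1}=\max\{t\in[0,1]:\ \|x(t)-x(t_k)\|\le s\},
\]
stopping when $t_{K+1}=1$. Let $b_k=\gamma(t_k)$. If $k\ge1$ and $t_{k+1}<1$, then by continuity $t_{k+1}>t_k$ and $\ell_k=s$, and by maximality the path never returns to within distance less than $s$ of $x_k$. There are fewer than $N$ such steps, because $c(\gamma)<Ns$. This gives $K\le N$ and (G2). Assumption~\ref{as:region} gives (G1), and $c(g)\le c(\gamma)$ by the definition of $c(\gamma)$.
\end{proof}

In the next three lemmas, $g$ is any guide, and the meaning of ``large $n$'' does not depend on $g$.

\subsection{Probability of event $E_n$}
For $k\in[1;K]$ and $j\in[N;3N-1]$, define
\[
\Reg_{k,j}=(x_k+\epsilon sU)\times\{P:\ q^{j+1}P_k\prec P\prec q^jP_k\}.
\]
These regions are pairwise disjoint: for different $k$ the means differ by (G2), and for the same $k$ the covariances differ. Let $E_n$ be the event that there are indices $N\le j_1<\dots<j_K<3N$ such that each $\Reg_{k,j_k}$ contains a sample.

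\begin{lemma}\label{lem:scan}
There is $a>0$, independent of $n$ and $g$, such that the choice $N=\lfloor(an/3)^{1/m}\rfloor$ gives $\mathbb P(E_n^c)\le e^{-N}$ for large $n$.
\end{lemma}
\begin{proof}
Since $q^{3N}=e^{-3\epsilon}\ge1/2$, every covariance in $\Reg_{k,j}$ satisfies $\rho I\prec P\prec P_k$. Also, $x([0,1])$ is a compact subset of the open set $\Xf$. Hence all regions lie in $\Omega$ when $N$ is large. Since $q^j-q^{j+1}\ge\epsilon/(2N)$, the second factor of $\Reg_{k,j}$ contains a translate of $(\epsilon\rho/N)\mathcal S$, where $\mathcal S=\{S:0\prec S\prec I\}$. By scaling, a sample falls in a given region with probability at least $aN^{-m}$, where
\[
a=(\epsilon L)^d(\epsilon\rho)^{m-d}\,\frac{\vol(U)\vol(\mathcal S)}{\vol(\Omega)}>0 .
\]

Now scan the regions, starting with $k=1$. For $j=N,\dots,3N-1$ in turn, inspect $\Reg_{k,j}$. If it contains a sample, record a hit, set $j_k=j$ and increase $k$ by one. Otherwise record a miss. Stop when $k>K$.

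If $E_n$ fails, the scan makes $2N$ inspections and has fewer than $K\le N$ hits. There are at most $4^N$ such records. A record determines which regions were inspected, so it specifies $N$ fixed, disjoint regions that must all be empty. Therefore
\[
\mathbb P(E_n^c)\le4^N\bigl(1-N\cdot aN^{-m}\bigr)^n\le4^N\exp\bigl(-N\cdot anN^{-m}\bigr)\le4^Ne^{-3N}\le e^{-N}.\qedhere
\]
\end{proof}

\subsection{Construction of a collision-free chain}
Fix $N$ as in Lemma~\ref{lem:scan}. On $E_n$, choose samples $\tilde b_k=(\tilde x_k,\tilde P_k)\in\Reg_{k,j_k}$ for $k\in[1;K]$. Add $\tilde b_0=\bi$ and $\tilde b_{K+1}=\bfin$, and call the resulting chain $\tilde g$. Put $j_0=0$, $j_{K+1}=3N$ and $\tilde\ell_k=\|\tilde x_{k+1}-\tilde x_k\|$. Each mean has moved by at most $\epsilon s/4$, so for all $k\in[0;K]$,
\begin{equation}\label{eq:close}
|\tilde\ell_k-\ell_k|\le\frac{\epsilon s}2,\qquad
\tilde P_k\preceq q^{j_k}P_k,\qquad
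\tilde P_{k+1}\succeq q^{j_{k+1}+1}P_{k+1}.
\end{equation}

\begin{lemma}\label{lem:edges}
For large $n$, every transition of $\tilde g$ is an edge of $G_n$.
\end{lemma}
\begin{proof}
We have $\tilde\ell_k\le2s=O(n^{-1/m})$, which is at most $r_n$ for large $n$. The first transition is collision-free because its displacement lies in $\epsilon sU\subseteq U$.

For $k\in[1;K]$, let $(z,\Sigma)$ be one of the beliefs \eqref{eq:move} on the transition from $\tilde b_k$ to $\tilde b_{k+1}$. Then $\|z-x_k\|\le2s$. Since $j_k\ge N$, also $\Sigma\preceq e^{-\epsilon}P_k+2sW\preceq(e^{-\epsilon}+2ws)P_k$. By (G1), every $y\in\Xo$ satisfies
\[
\|y-z\|_\Sigma\ge\frac{\|y-x_k\|_{P_k}-\|z-x_k\|_{P_k}}{\sqrt{e^{-\epsilon}+2ws}}
\ge\frac{\chi-2s/\sqrt{2\rho}}{\sqrt{e^{-\epsilon}+2ws}} .
\]
The right side tends to $\chi e^{\epsilon/2}>\chi$ as $s\to0$.
\end{proof}

\subsection{Convergence to the optimal cost}

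\begin{lemma}\label{lem:cost}
$c(\tilde g)\le c(g)+C\epsilon$, where $C=L+\frac{\alpha d}2(14wL+5)$.
\end{lemma}
\begin{proof}
Let $k\in[0;K]$. Since $\ell_k\le s$, we have $q^{-j_k}\tilde\ell_k\le e^{3\epsilon}(\ell_k+\epsilon s/2)\le\ell_k+7\epsilon s$. By \eqref{eq:close} and $W\preceq wP_k$,
\[
\tilde P_k+\tilde\ell_kW\preceq q^{j_k}(P_k+\ell_kW+7\epsilon sW)\preceq q^{j_k}e^{7w\epsilon s}(P_k+\ell_kW).
\]
Apply Lemma~\ref{lem:F}(ii) with $u=q^{j_k}e^{7w\epsilon s}$ and $v=q^{j_{k+1}+1}\le u$. This gives
\[
\D(\tilde b_k,\tilde b_{k+1})\le\D(b_k,b_{k+1})+\frac{\epsilon s}2
+\frac{\alpha d}2\Bigl(7w\epsilon s+\frac\epsilon N\,(j_{k+1}-j_k+1)\Bigr).
\]
Sum over the $K+1\le2N$ transitions. The differences $j_{k+1}-j_k$ telescope to $3N$, and $Ns=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lower} gives $Y_n\ge c^\star$. The constant $C$ does not depend on $\epsilon$ or $\gamma$, so we may choose $\epsilon$ with $(C+1)\epsilon\le\eta$. Use the guide of Lemma~\ref{lem:guide}. For large $n$, Lemmas~\ref{lem:edges} and~\ref{lem:cost} show that on $E_n$,
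\[
Y_n\le c(\tilde g)\le c(\gamma)+C\epsilon\le c^\star+\eta .
\]
By Lemma~\ref{lem:scan}, $E_n$ fails with probability at most $e^{-N}\le\exp(-\kappa n^{1/m})$ for some $\kappa>0$. These bounds are summable in $n$. The Borel--Cantelli lemma, applied for $\eta=1,\frac12,\frac13,\dots$, gives almost sure convergence.
\end{proof}

\section{Lossless version of IG-PRM*}\label{sec:lossless}

A transition from $(x,P)$ to $(x',P')$ is \emph{lossless} if $P'\preceq P+\|x'-x\|W$. A path is lossless if $P(t')\preceq P(t)+\lambda W$ for all $t<t'$, where $\lambda$ is the length of the curve $x$ on $[t,t']$. \citet{zinage2023} also consider a roadmap that keeps only lossless edges, to which the goal is attached by a collision test alone. Accordingly, let $G_n^L$ consist of the lossless edges of $G_n$ and the edges of $G_n$ that enter $\bfin$. Let $Y_n^L$ be the least cost from $\bi$ to $\bfin$ in $G_n^L$.

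\begin{theorem}\label{thm:lossless}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that the paths in Assumption~\ref{as:region} can be chosen lossless. Then the conclusions of Theorem~\ref{thm:main} hold for $Y_n^L$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lossless}.
\end{proof}

The reason is that decreasing multiples of a lossless chain are again lossless. The original analysis of this variant uses a radius of order $(\log n/n)^{1/(d(2d+8))}$, which Theorem~\ref{thm:lossless} includes. That analysis passes to a lossless refinement of the reference chain and uses a lower bound on the refined covariances. Our additional hypothesis plays the role of that bound. We do not derive it from Assumption~\ref{as:region}.

\section{Examples}\label{sec:examples}
In both examples $d=1$, $W=1$ and $R=1$.

\begin{example}[Bounds on one feasible path do not suffice]\label{ex:region}
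Take no obstacles, $\Xf=(-1,2)$, $\alpha=2$, $\rho=1/4$, $\bi=(0,1)$ and $\bfin=(1,1)$. The feasible path $(t,1)$ obeys the covariance bounds. The direct transition shows that $c^\star\le1+\log2$. However, every vertex of $G_n$ has $P\le1$. Since $F(A,B)\ge f(A)-f(B)$ and the two end covariances agree, a chain in $G_n$ with step lengths $\ell_k$ has cost at least
\[
\sum_k\bigl(\ell_k+\log(1+\ell_k/P_k)\bigr)\ge1+\frac1{1+r_n}.
\]
Thus $\liminf Y_n\ge2>c^\star$ whenever $r_n\to0$.
\end{example}

\begin{example}[A blocked start]\label{ex:start}
Take $\Xo=\{y:|y|\ge1\}$, $\Xf=(-1,1)$, $\chi=1$, $\alpha=0$, $\rho=1/16$, $\bi=(0,1)$ and $\bfin=(1/2,1/4)$. The path $(t/2,(1-t/2)^2)$ is optimal, with cost $1/2$, and satisfies Assumption~\ref{as:region}. Any transition of positive length from $\bi$ makes the confidence interval longer than $\Xf$. Hence $Y_n=\infty$ almost surely.
\end{example}

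\section{Conclusion and Future Work}\label{sec:conclusion}
When nearly optimal paths lie in the sampled region and the start is not blocked, the asymptotic optimality of IG-PRM* follows from a greedy scan through decreasing covariances, for any radius with $nr_n^m\to\infty$. The argument uses that all edges are available after sampling. It therefore does not settle the corresponding conjecture of \citet{pedram2022} for their tree-based planner, in which the order of the samples matters.

\appendix

\section{Proof of Lemma~\ref{lem:F}}\label{app:F}
If $0\prec Q\preceq A$ and $S\succeq0$, then
\begin{equation}\label{eq:shift}
f(A+S)-f(Q+S)\le f(A)-f(Q),
\end{equation}
because the derivative of $f(A+tS)-f(Q+tS)$ is $\frac12\Tr[((A+tS)^{-1}-(Q+tS)^{-1})S]\le0$ for $t\ge0$. Taking $Q$ optimal for $F(A,B)$ gives $F(A+S,B+S)\le F(A,B)$.

Next, $F$ satisfies the triangle inequality. Let $Q_1$ and $Q_2$ be optimal for $F(A_1,A_2)$ and $F(A_2,A_3)$. Put $S=Q_2^{-1}-A_2^{-1}\succeq0$ and $Q=(Q_1^{-1}+S)^{-1}$. Then $Q\preceq Q_1\preceq A_1$, and $A_2^{-1}\preceq Q_1^{-1}$ gives $Q\preceq Q_2\preceq A_3$. Applying \eqref{eq:shift} to $A_2^{-1}\preceq Q_1^{-1}$ yields $f(Q_2)-f(Q)\le f(A_2)-f(Q_1)$. Hence
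\[
F(A_1,A_3)\le f(A_1)-f(Q)\le F(A_1,A_2)+F(A_2,A_3).
\]

For (i), take beliefs $b_0,b_1,b_2$, and let $\ell=\|x_1-x_0\|$ and $\ell'=\|x_2-x_1\|$. Apply the triangle inequality for $F$ along
\[
P_0+\|x_2-x_0\|W,\qquad P_0+(\ell+\ell')W,\qquad P_1+\ell'W,\qquad P_2 .
\]
The first step costs $0$, the second at most $\Di(b_0,b_1)$, and the third $\Di(b_1,b_2)$.

For (ii), apply it along $A',\,uA,\,vA,\,vB,\,B'$. The steps cost $0$, $\frac d2\log(u/v)$, $F(A,B)$ and $0$. \qed

\section{Proof of Theorem~\ref{thm:lossless}}\label{app:lossless}
Clearly $Y_n^L\ge Y_n\ge c^\star$. For the upper bound, keep the notation of Section~\ref{sec:proof}, with $\gamma$ lossless, $n$ large, and $\epsilon$ so small that $e^{w(C+1)\epsilon}\le2$. Let $g$ be the guide of Lemma~\ref{lem:guide}. Let $\lambda_k\ge\ell_k$ be the length of $x$ on $[t_k,t_{k+1}]$, and put $\Delta=\sum_{k=0}^K(\lambda_k-\ell_k)$.

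\emph{Step 1: $\Delta$ is small.} Refining the partition $(t_k)$ does not lower the information cost, by Lemma~\ref{lem:F}(i), and it can bring the travel cost arbitrarily close to $\sum_k\lambda_k$. So $c(g)+\Delta\le c(\gamma)\le c^\star+\epsilon$. Since $E_n$ has positive probability, Lemmas~\ref{lem:lower}, \ref{lem:edges} and~\ref{lem:cost} give $c^\star\le c(g)+C\epsilon$. Thus $\Delta\le(C+1)\epsilon$.

\emph{Step 2: a lossless guide.} For $k\in[0;K+1]$, let
\[
\mu_k=\exp\Bigl(-w\sum_{i<k}(\lambda_i-\ell_i)\Bigr)\in[\tfrac12,1].
\]
Form $g'$ from $g$ by replacing $P_k$ with $P_k'=\mu_kP_k$ for $k\le K$. Since $\mu_0=\mu_1=1$ and $P_k\succeq4\rho I$, this is again a guide. Losslessness of $\gamma$ gives $P_{k+1}\preceq P_k+\lambda_kW\preceq e^{w(\lambda_k-\ell_k)}(P_k+\ell_kW)$, and therefore
\begin{equation}\label{eq:ll}
P'_{k+1}\preceq P'_k+\ell_kW\qquad(0\le k<K).
\end{equation}
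Moreover, $\mu_k^{-1}-1\le e^{w\Delta}-1\le2w\Delta$, so $P_k'+\ell_kW\preceq\mu_ke^{2w^2\Delta\ell_k}(P_k+\ell_kW)$. Apply Lemma~\ref{lem:F}(ii) with $u=\mu_ke^{2w^2\Delta\ell_k}$ and $v=\mu_{k+1}$, and sum over $k\in[0;K]$:
\[
c(g')\le c(g)+\frac{\alpha d}2\,w\Delta\,(1+2wL).
\]

\emph{Step 3: the sampled chain is lossless.} Apply Lemmas~\ref{lem:scan}--\ref{lem:cost} to $g'$. With probability at least $1-e^{-N}$, they give a chain $\tilde g$ in $G_n$ of cost at most $c^\star+C'\epsilon$, where $C'$ does not depend on $\epsilon$. Let $0\le k<K$. Since $j_{k+1}\ge\max\{j_k+1,N\}$, inequality \eqref{eq:ll} gives
\[
\tilde P_{k+1}\preceq q^{j_{k+1}}(P'_k+\ell_kW)\preceq\tilde P_k+e^{-\epsilon}\ell_kW\preceq\tilde P_k+\tilde\ell_kW .
\]
The last inequality holds because either $\ell_k=0$, or $\ell_k=s$ and $\tilde\ell_k\ge(1-\epsilon/2)s\ge e^{-\epsilon}s$. Hence $\tilde g$ lies in $G_n^L$. Choosing $\epsilon$ with $C'\epsilon\le\eta$ finishes the proof as for Theorem~\ref{thm:main}. \qed

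\end{document}
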